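# A Short Proof of the F²SA-p Rate for Highly-Smooth Stochastic Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits F²SA-$p$, a fully first-order method for stochastic nonconvex-strongly-convex bilevel optimization. Chen, Li, Chayti and Zhang showed that it finds an $\epsilon$-stationary point of a $p$th-order smooth problem with $\tilde{\mathcal O}(p\kappa^{9+2/p}\epsilon^{-4-2/p})$ stochastic gradients, where $\kappa$ is the condition number. Their proof bounds high derivatives of an implicit function through the Faà di Bruno formula. We give a short, self-contained proof for the same algorithm, assumptions and parameter scalings. It never differentiates the lower-level solution in the perturbation parameter. Instead, it substitutes the optimality condition into itself and sums a geometric series. All constants are explicit and polynomial in $p$. Finally, we show that the constants in the original statement cannot be independent of $p$.

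## 1 Introduction

Hyper-parameter tuning and meta-learning are two common sources of the bilevel problem

$$
\min_{x\in\mathbb R^{d_x}}\varphi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y). \tag{1}
$$

Here $f$ may be nonconvex, while $g$ is strongly convex in $y$. Implicit differentiation (Ghadimi & Wang, 2018) gives the hyper-gradient

$$
\nabla\varphi(x)=\nabla_xf-JH^{-1}\nabla_yf,\qquad J=\nabla^2_{xy}g,\quad H=\nabla^2_{yy}g, \tag{2}
$$

with all derivatives taken at $(x,y^*(x))$. A fully first-order method must make this vector small using only a stochastic first-order oracle (SFO) for $f$ and $g$.

The F²SA method of Kwon et al. (2023) does so with $\tilde{\mathcal O}(\epsilon^{-7})$ SFO calls, a bound later reduced to $\tilde{\mathcal O}(\epsilon^{-6})$ (Kwon et al., 2024; Chen et al., 2025). Chen et al. (2026) introduced F²SA-$p$, which minimizes $g+\tau f$ over $y$ for several values of $\tau$ and combines the resulting gradients by a $p$th-order finite difference. Their main result, Theorem 3.1, is the bound $\tilde{\mathcal O}(p\kappa^{9+2/p}\epsilon^{-4-2/p})$. The hard part is the bias of the finite difference, because the minimizer depends on $\tau$ only implicitly. They expand its derivatives over set partitions and propagate a bound and a Lipschitz constant through every term.

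In this work, we prove the theorem without these derivatives. A finite difference is exact on polynomials, so a polynomial approximation is all that we need. The displacement $u$ of the minimizer satisfies

$$
u=-H^{-1}(\tau\nabla_yf+N),
$$

where $N$ is at least quadratic in $(\tau,u)$. An expansion of $u$ to one order therefore yields an expansion to the next. We measure an expansion by the total size of its coefficients and its remainder. On the interval $|\tau|\le r^2$, an expansion of size $r$ yields one of size $3\kappa r^2$. The single choice $r=1/(3\kappa)$ thus works at every order and produces the required power of $\kappa$.

Table 1 compares the two proofs. Beyond Eq. (2), Taylor's theorem and the textbook inequalities (3) and (4), our proof of the theorem quotes no result.

| Step | Chen et al. (2026) | This paper |
|---|---|---|
| Difference weights | Vandermonde determinants for each parity, Beta integrals | One Lagrange formula |
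| Regularity in $\tau$ | Faà di Bruno formula, Lipschitz induction with quoted base cases | Substitution and a geometric series |
| Identifying $\nabla\varphi$ | Quoted identity for mixed derivatives | Linear term of the same expansion |
| Constants depending on $p$ | Not tracked | Explicit and polynomial |

*Table 1: The steps in which the two proofs differ.*

**Notations.** The symbol $\|\cdot\|$ is the Euclidean norm or the induced norm of a multilinear map, and $A[u^k]$ means $A[u,\dots,u]$. We write $\asymp$ for equality up to constants, and $\tilde{\mathcal O}$ suppresses logarithms.

## 2 Preliminaries

A random point $\hat x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla\varphi(\hat x)\|\le\epsilon$. We use two standard inequalities (Nesterov, 2018, Sections 1.2 and 2.1). If $\nabla h$ is $L$-Lipschitz, then

$$
h(z')\le h(z)+\langle\nabla h(z),z'-z\rangle+\tfrac L2\|z'-z\|^2. \tag{3}
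$$

If $h$ is also $m$-strongly convex with minimizer $z^*$, then

$$
\langle\nabla h(z),z-z^*\rangle\ge\max\big\{m\|z-z^*\|^2,\ \|\nabla h(z)\|^2/L\big\}. \tag{4}
$$

### 2.1 Problem Setup

We fix an integer $p\ge1$ and work throughout under the assumptions of Chen et al. (2026).

**Assumption 2.1.** The oracle returns unbiased estimators $F=(F_x,F_y)$ of $\nabla f$ and $G=(G_x,G_y)$ of $\nabla g$, each with variance at most $\sigma^2$.

**Assumption 2.2.** Each $g(x,\cdot)$ is $\mu$-strongly convex, and $\varphi(x_0)-\inf\varphi\le\Delta$.

**Assumption 2.3.** The function $f$ is $L_0$-Lipschitz in $y$. As functions of $(x,y)$, the gradients $\nabla f,\nabla g$ are $L_1$-Lipschitz and the blocks $\nabla^2_{xy}g,\nabla^2_{yy}g$ are $L_2$-Lipschitz.

**Assumption 2.4.** For $1\le q\le p-1$, the map $\partial_y^q\nabla f$ is $L_{q+1}$-Lipschitz in $y$, and $\partial_y^{q+1}\nabla g$ is $L_{q+2}$-Lipschitz in $y$.

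Let $\bar L=\max_{0\le k\le p+1}L_k$ be the largest smoothness constant and let $\kappa=\bar L/\mu$. Since $\mu\le L_1$, we have $\kappa\ge1$. (The maximum is printed over $k\le p$ in Chen et al. (2026), but their proof also bounds $L_{p+1}$ by $\bar L$.)

The perturbed lower-level objective and its minimizer are

$$
g_\tau=g+\tau f,\qquad y_\tau^*(x)=\arg\min_y g_\tau(x,y).
$$

The following facts are well known (Ghadimi & Wang, 2018; Kwon et al., 2023). We prove them in Appendix A.

**Lemma 2.1.** *Let $|\tau|\le1/(2\kappa)$.*

1. *$\nabla g_\tau$ is $2L_1$-Lipschitz, and $g_\tau(x,\cdot)$ is $\mu/2$-strongly convex.*
2. *$\|y_\tau^*(x)-y^*(x)\|\le\kappa|\tau|$, and $y_\tau^*$ is $4\kappa$-Lipschitz in $x$.*
3. *$\nabla\varphi$ is $8L_1\kappa^3$-Lipschitz.*

### 2.2 Comparison to Previous Works

**Differences in the perturbation parameter.** Estimating a hyper-gradient by perturbing the lower level is the principle of equilibrium propagation (Scellier & Bengio, 2017). Symmetric differences appear in Laborieux et al. (2021) and Chayti & Jaggi (2024), and multi-point differences in Zucchet & Sacramento (2022). The algorithm and the theorem studied here are due to Chen et al. (2026), whose proof is the only earlier one we know. We keep their plan for the two loops, which combines warm-started SGD with the normalized descent argument of Cutkosky & Mehta (2020). The new part is the analysis of the bias.

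**Differences along a line.** Pan & Yang (2026) and Wu et al. (2026) attain $\mathcal O(\epsilon^{-4-2/p})$ without a logarithm and prove matching lower bounds. Their algorithms take differences of $\nabla g$ along straight lines. This avoids the curve $\tau\mapsto y_\tau^*(x)$, at the price of an additional projected recursion that estimates $H^{-1}\nabla_yf$ from biased, noisy products. Their upper bounds concern those algorithms and give no guarantee for F²SA-$p$.

**Polynomials with remainders.** Our argument is a finite-smoothness form of Cauchy's method of majorants (see Krantz & Parks, 2002). Carrying a polynomial together with a bounded remainder, and gaining one order per substitution, is familiar from Taylor models (Berz & Makino, 1998). Measuring such objects by coefficient sums is standard in computer-assisted proofs (Eckmann et al., 1984). For order-explicit bounds on the derivatives of implicit maps through the Faà di Bruno formula, see Harbrecht et al. (2023).

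## 3 The F²SA-p Method

We first describe the estimator and the algorithm, and then state the guarantee.

### 3.1 Hyper-Gradient Approximation via Polynomials

Let $\mathcal I=\{-\lfloor p/2\rfloor,\dots,\lceil p/2\rceil\}$ and $\Lambda=3+2\log p$. The weights below are the classical ones from Lagrange interpolation (Fornberg, 1988).

**Lemma 3.1.** *There are unique weights $(\alpha_j)_{j\in\mathcal I}$ such that $\sum_j\alpha_jP(j)=P'(0)$ for every polynomial $P$ of degree at most $p$. They satisfy $|j\alpha_j|\le1$ and $\sum_j|\alpha_j|\le\Lambda$.*

By uniqueness, these are the weights used by Chen et al. (2026). For a spacing $\nu>0$, their method approximates $\nabla\varphi(x)$ by

$$
\Psi_\nu(x)=\frac1\nu\sum_{j\in\mathcal I}\alpha_j\psi_x(j\nu),\qquad\text{where}\quad \psi_x(\tau)=(\nabla_xg_\tau)(x,y_\tau^*(x)). \tag{5}
$$

### 3.2 The Algorithm

Algorithm 1 is F²SA-$p$, with its even and odd versions written together. All samples are drawn independently of the past.

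> **Algorithm 1** F²SA-$p\,(x_0,y_0)$
>
> Set $y_0^j=y_0$ for all $j\in\mathcal I$. For $t=0,\dots,T-1$:
>
> 1. For each $j\in\mathcal I$, obtain $y_{t+1}^j$ from $y_t^j$ by $K$ steps of
> $$y\leftarrow y-\eta_y\big(j\nu F_y(x_t,y;\xi)+G_y(x_t,y;\zeta)\big).$$
> 2. Draw $S$ samples $(\xi_i,\zeta_i)$ and form
> $$\Phi_t=\frac1S\sum_{i=1}^S\sum_{j\in\mathcal I}\frac{\alpha_j}{\nu}\big(j\nu F_x(x_t,y_{t+1}^j;\xi_i)+G_x(x_t,y_{t+1}^j;\zeta_i)\big).$$
> 3. Set $x_{t+1}=x_t-\eta_x\Phi_t/\|\Phi_t\|$, with $0/0=0$.

### 3.3 Complexity Analysis

The key step is the following lemma, proved in Appendix C.

**Lemma 3.2.** *For every $x$ there is a polynomial $P:\mathbb R\to\mathbb R^{d_x}$ of degree at most $p$ such that $P'(0)=\nabla\varphi(x)$ and*

$$
\|\psi_x(\tau)-P(\tau)\|\le4\bar L\kappa\,|\tau|\,(9\kappa^2|\tau|)^p\qquad\text{whenever }9\kappa^2|\tau|\le1.
$$

Let $R=\|y_0-y^*(x_0)\|$. Chen et al. (2026, Theorem 3.1) state that with

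$$
\begin{gathered}
\nu\asymp\min\Big\{\frac R\kappa,\Big(\frac{\epsilon}{\bar L\kappa^{2p+1}}\Big)^{1/p}\Big\},\quad
\eta_x\asymp\frac{\epsilon}{L_1\kappa^3},\quad
\eta_y\asymp\frac{\nu^2\epsilon^2}{L_1\kappa\sigma^2},\\
S\asymp\frac{\sigma^2}{\nu^2\epsilon^2},\quad
K\asymp\frac{\kappa^2\sigma^2}{\nu^2\epsilon^2}\log\frac{RL_1\kappa}{\nu\epsilon},\quad
T\asymp\frac{\Delta}{\eta_x\epsilon},
\end{gathered} \tag{6}
$$

Algorithm 1 finds an $\epsilon$-stationary point, and that its SFO complexity is

$$
\mathcal O\Big(\frac{p\,\Delta L_1\bar L^{2/p}\sigma^2\kappa^{9+2/p}}{\epsilon^{4+2/p}}\log\frac{RL_1\bar L\kappa}{\epsilon}\Big). \tag{7}
$$

This is a statement about small $\epsilon$, since (7) uses the second term of the minimum and ignores the rounding of $S,K,T$. Its hidden constants must also be allowed to depend on $p$ (Section 4). We prove it in the following explicit form.

**Theorem 3.1 (Main theorem).** *Let $0<\epsilon\le\bar L\kappa$. Choose any $\nu$ and $D$ with*

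$$
0<\nu\le\bar\nu:=\frac1{288p}\Big(\frac{\epsilon}{\bar L\kappa^{2p+1}}\Big)^{1/p},\qquad D\ge R+p\kappa\nu+\frac{\epsilon}{L_1\kappa^2}.
$$

*Put $\delta=\nu\epsilon/(32\Lambda)$, and enlarge the noise bound if necessary so that $\sigma\ge\delta$. Run Algorithm 1 with*

$$
\begin{gathered}
\eta_x=\frac{\epsilon}{16L_1\kappa^3},\qquad
\eta_y=\frac{\delta^2}{16L_1\kappa\sigma^2},\\
S=\Big\lceil\frac{\sigma^2}{\delta^2}\Big\rceil,\qquad
K=\Big\lceil\frac{64\kappa^2\sigma^2}{\delta^2}\log\frac{2L_1D}{\delta}\Big\rceil,\qquad
T=\Big\lceil\frac{4\Delta}{\eta_x\epsilon}\Big\rceil.
\end{gathered} \tag{8}
$$

*Then a uniformly random iterate among $x_0,\dots,x_{T-1}$ is $\epsilon$-stationary. If $\nu=\bar\nu$ and $\epsilon^2\le\Delta L_1\kappa^3$, the number of SFO calls is at most a numerical constant times*

$$
(p\Lambda)^2\cdot\frac{p\,\Delta L_1\bar L^{2/p}\sigma^2\kappa^{9+2/p}}{\epsilon^{4+2/p}}\log\frac{2L_1D}{\delta}. \tag{9}
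$$

**Remark 3.1 (Recovering the original statement).** Take $\nu=\min\{R/(p\kappa),\bar\nu\}$ and $D=3R\kappa$, which is admissible once $\epsilon\le RL_1\kappa^3$. Then (8) is the setting (6), with constants depending only on $p$. For small $\epsilon$ we have $\nu=\bar\nu$ and $\sigma\ge\delta$, and

$$
L_1D/\delta=\mathcal O\big(p\Lambda RL_1\kappa^3\epsilon^{-1}(\bar L\kappa/\epsilon)^{1/p}\big).
$$

The logarithm in (9) is then $\mathcal O(\log(RL_1\bar L\kappa/\epsilon))$. Hence (9) gives (7), with hidden constant $\mathcal O(p^2\log^2(2p))$. The theorem also shows that the cap $R/\kappa$ on $\nu$ is unnecessary.

**Remark 3.2 (Growing order).** Since (9) is polynomial in $p$, we may take $p\asymp\log(\kappa/\epsilon)/\log\log(\kappa/\epsilon)$ when that much smoothness is available. This justifies the rate $\tilde{\mathcal O}(\kappa^9\epsilon^{-4})$ in Remark 3.4 of Chen et al. (2026).

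**Remark 3.3 (Factorial growth).** For $k\ge3$, our proof uses only $L_k/k!\le\bar L$. The theorem therefore remains true with the smaller constant $\bar L=\max\{L_0,L_1,L_2,\max_{3\le k\le p+1}L_k/k!\}$.

## 4 The Constants Must Depend on p

The original proof absorbs the number of set partitions into its $\mathcal O(\cdot)$ notation, and Wu et al. (2026) already note that its constants depend on the order. We show that no proof can avoid such a dependence. This section is not used in the proof of Theorem 3.1.

**The construction.** We use exact gradients and the scalar functions

$$
f(x,y)=x+\tfrac12x^2-\sin(x+y),\qquad g(x,y)=\tfrac12y^2.
$$

They satisfy the smoothness and convexity assumptions at every order, with $\mu=1$ and all $L_k=3$.

**Proposition 4.1.** *For every $c\in(0,1]$ there is an even $p$ such that the following holds for all small $\epsilon$. Set $\Delta=\sigma=R=1$, and let each of $\nu,\eta_x,\eta_y,K$ lie between $c$ and $1/c$ times its expression in (6). Then there is a starting point consistent with $\Delta$ and $R$ from which every iterate of Algorithm 1 has $|\varphi'(x_t)|>\epsilon$.*

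The proof is in Appendix E. It shows that the bias near the minimizer is at least about $(p\nu/4e)^p$, which explains the factor $1/p$ in $\bar\nu$.

## 5 Conclusions and Future Works

The guarantee for F²SA-$p$ follows from a polynomial approximation of $\psi_x$, which the optimality condition supplies one order at a time. The exponent of $\epsilon$ is optimal by Pan & Yang (2026) and Wu et al. (2026). We have not tried to optimize the powers of $\kappa$ and $p$ in (9), and we leave their best values for this algorithm to future work.

## References

- M. Berz and K. Makino. Verified integration of ODEs and flows using differential algebraic methods on high-order Taylor models. *Reliable Computing*, 4, 1998.
- E. M. Chayti and M. Jaggi. A new first-order meta-learning algorithm with convergence guarantees. arXiv preprint, 2024.
- L. Chen, Y. Ma, and J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. *JMLR*, 2025.
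- L. Chen, J. Li, E. M. Chayti, and J. Zhang. Faster gradient methods for highly-smooth stochastic bilevel optimization. *ICLR*, 2026. arXiv:2509.02937.
- A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- J.-P. Eckmann, H. Koch, and P. Wittwer. A computer-assisted proof of universality for area-preserving maps. *Memoirs of the AMS*, 47, 1984.
- B. Fornberg. Generation of finite difference formulas on arbitrarily spaced grids. *Mathematics of Computation*, 51:699–706, 1988.
- S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
- H. Harbrecht, M. Schmidlin, and C. Schwab. The Gevrey class implicit mapping theorem with application to UQ of semilinear elliptic PDEs. arXiv:2310.01256, 2023.
- S. G. Krantz and H. R. Parks. *The Implicit Function Theorem: History, Theory, and Applications*. Birkhäuser, 2002.
- J. Kwon, D. Kwon, S. Wright, and R. Nowak. A fully first-order method for stochastic bilevel optimization. *ICML*, 2023.
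- J. Kwon, D. Kwon, and H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. *ICML*, 2024.
- A. Laborieux, M. Ernoult, B. Scellier, Y. Bengio, J. Grollier, and D. Querlioz. Scaling equilibrium propagation to deep ConvNets by drastically reducing its gradient estimator bias. *Frontiers in Neuroscience*, 15, 2021.
- Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
- L. Pan and J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
- B. Scellier and Y. Bengio. Equilibrium propagation: Bridging the gap between energy-based models and backpropagation. *Frontiers in Computational Neuroscience*, 11, 2017.
- W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. The minimax cost of smoothness in fully first-order stochastic bilevel optimization. arXiv:2610.03638, 2026.
- N. Zucchet and J. Sacramento. Beyond backpropagation: Bilevel optimization through implicit differentiation and equilibrium propagation. arXiv:2205.03076, 2022.

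## A Proof of Lemma 2.1

Part 1 follows from $|\tau|\le1$ and $|\tau|L_1\le\mu/2$.

For part 2, note that (4) implies $m\|z-z^*\|\le\|\nabla h(z)\|$, and take $z=y_\tau^*(x)$. With $h=g(x,\cdot)$ we have $\nabla h(z)=-\tau\nabla_yf(x,z)$, so $\|z-y^*(x)\|\le|\tau|L_0/\mu\le\kappa|\tau|$. With $h=g_\tau(x',\cdot)$ we have $\|\nabla h(z)\|\le2L_1\|x-x'\|$, so $\|z-y_\tau^*(x')\|\le4\kappa\|x-x'\|$. At $\tau=0$, the same argument gives the constant $\kappa$.

For part 3, regard $J$, $H^{-1}$ and $\nabla_yf$ as functions of $(x,y)$. They are bounded by $L_1$, $1/\mu$ and $L_0$, and their Lipschitz constants are at most $L_2$, $L_2/\mu^2$ and $L_1$. The expression in (2) therefore has Lipschitz constant at most

$$
L_1+\frac{L_2L_0}{\mu}+\frac{L_1L_2L_0}{\mu^2}+\frac{L_1^2}{\mu}\le4L_1\kappa^2.
$$

It remains to compose it with the $2\kappa$-Lipschitz map $x\mapsto(x,y^*(x))$. ∎

## B Proof of Lemma 3.1

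Let $a=\lfloor p/2\rfloor$, $b=\lceil p/2\rceil$ and $\ell_j(s)=\prod_{i\in\mathcal I\setminus\{j\}}\frac{s-i}{j-i}$. Every polynomial of degree at most $p$ satisfies $P=\sum_jP(j)\ell_j$, so the weights are exactly $\alpha_j=\ell_j'(0)$. For $j\ne0$,

$$
|j\alpha_j|=\frac{a!\,b!}{(a+j)!\,(b-j)!}=\binom p{a+j}\Big/\binom pa\le1.
$$

The remaining weight $\alpha_0=-\sum_{i\in\mathcal I\setminus\{0\}}1/i$ is $0$ or $-1/b$. Hence $\sum_j|\alpha_j|\le1+2\sum_{j=1}^p1/j\le\Lambda$. ∎

## C Proof of Lemma 3.2

We consider vector-valued functions of $s\in[-1,1]$. For $n\ge0$, call such a function an *$n$-atom* if it is

- a monomial $s^iv$ with $i\ge1$ and $\|v\|\le1$, or
- any function whose norm is at most $|s|^{n+1}$ for all $s$.

Let $\mathcal B_n$ be the convex hull of the $n$-atoms, in whichever target space is under discussion. Every element of $\mathcal B_n$ has norm at most $|s|$. The definition also gives $s\mathcal B_n\subseteq\mathcal B_{n+1}$ and $c\mathcal B_n+c'\mathcal B_n=(c+c')\mathcal B_n$ for $c,c'\ge0$. A linear map of norm at most $c$ sends $\mathcal B_n$ into $c\mathcal B_n$.

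**Products gain a factor $s$.** *Let $h\in\mathcal B_n$ and let $A$ be $k$-linear with $\|A\|\le1$. If $k\ge1$, $m\ge0$ and $k+m\ge2$, then $s^mA[h^k]\in s\mathcal B_n$.*

Indeed, by multilinearity, $s^mA[h^k]$ is a convex combination of terms $s^mA[h_1,\dots,h_k]$ in which each $h_i$ is an atom. If all the $h_i$ are monomials, the term is a monomial of degree at least two, with coefficient of norm at most one. Otherwise its norm is at most $|s|^{m+(n+1)+(k-1)}\le|s|^{n+2}$. In both cases it is $s$ times an $n$-atom.

**Taylor expansion.** Fix $x$ and put

$$
r=\frac1{3\kappa},\qquad\tau=r^2s,\qquad u(s)=y_\tau^*(x)-y^*(x).
$$

Lemma 2.1 gives $\|u(s)\|\le\kappa r^2|s|\le r|s|$, so $u\in r\mathcal B_0$. Below, derivatives without an argument are evaluated at $(x,y^*(x))$. For each block $\bullet\in\{x,y\}$, Taylor's theorem in $y$ gives

$$
(\nabla_\bullet g_\tau)(x,y_\tau^*(x))=\nabla_\bullet g+(\nabla^2_{\bullet y}g)\,u+\tau\nabla_\bullet f+N_\bullet, \tag{10}
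$$

$$
N_\bullet=\sum_{k=2}^p\frac{\partial_y^k\nabla_\bullet g}{k!}[u^k]+\tau\sum_{k=1}^{p-1}\frac{\partial_y^k\nabla_\bullet f}{k!}[u^k]+\rho_\bullet. \tag{11}
$$

By Assumptions 2.3 and 2.4, each $k$-linear coefficient in (11) has norm at most $L_k/k!\le\bar L$, and

$$
\|\rho_\bullet\|\le\frac{L_{p+1}}{(p+1)!}\|u\|^{p+1}+|\tau|\frac{L_p}{p!}\|u\|^p\le\bar L(r^{p+1}+r^{p+2})|s|^{p+1}.
$$

**The $y$-block raises the order.** Suppose that $u\in r\mathcal B_n$ for some $n\le p-1$. Since $p+1\ge n+2$, the remainder $\rho_\bullet$ lies in $\bar L(r^{p+1}+r^{p+2})\,s\mathcal B_n$. The rule for products applies to every other term of (11). The resulting constants add up to at most

$$
\bar L\Big(\sum_{k\ge2}r^k+r^2\sum_{k\ge1}r^k\Big)=\bar Lr^2\,\frac{1+r}{1-r}\le2\bar Lr^2,
$$

because $r\le1/3$. Therefore

$$
N_x,\ N_y\in2\bar Lr^2\,s\mathcal B_n. \tag{12}
$$

For $\bullet=y$, both the left side of (10) and $\nabla_yg$ vanish by optimality. Using $\|H^{-1}\|\le1/\mu$, $\|\nabla_yf\|\le\bar L$ and $s\mathcal B_n\subseteq\mathcal B_{n+1}$, we obtain

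$$
u=-H^{-1}(\tau\nabla_yf+N_y)\in3\kappa r^2\,\mathcal B_{n+1}=r\mathcal B_{n+1}. \tag{13}
$$

By induction from $n=0$, the inclusion (12) holds with $n=p-1$.

**The $x$-block gives the polynomial.** Substitute (13) into (10) with $\bullet=x$. By (2),

$$
\psi_x(\tau)=\nabla_xg+\tau\nabla\varphi(x)+\big(N_x-JH^{-1}N_y\big).
$$

Since $1+\|JH^{-1}\|\le2\kappa$, the inclusion (12) shows that the last bracket equals $4\bar L\kappa\,\tau h(s)$ for some $h\in\mathcal B_{p-1}$. Write $h$ as a convex combination of atoms, and let $Q$ be the part made of monomials of degree at most $p-1$. Then $Q(0)=0$ and $\|h(s)-Q(s)\|\le|s|^p$. As $s=9\kappa^2\tau$, the polynomial

$$
P(\tau)=\nabla_xg+\tau\nabla\varphi(x)+4\bar L\kappa\,\tau\,Q(9\kappa^2\tau)
$$

has the required properties. ∎

## D Proof of Theorem 3.1

Since $\epsilon\le\bar L\kappa$, every node satisfies $|j\nu|\le p\bar\nu\le1/(9\kappa^2)$. Lemmas 2.1 and 3.2 therefore apply at all nodes. Moreover, $G+j\nu F$ is an unbiased estimator of $\nabla g_{j\nu}$ with variance at most $4\sigma^2$.

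**Bias.** For the polynomial of Lemma 3.2, Lemma 3.1 gives $\nu^{-1}\sum_j\alpha_jP(j\nu)=\nabla\varphi(x)$. There are $p$ nonzero nodes, so

$$
\|\Psi_\nu(x)-\nabla\varphi(x)\|\le4\bar L\kappa\sum_j|j\alpha_j|\,(9\kappa^2p\nu)^p\le\frac{4p}{32^p}\,\epsilon\le\frac\epsilon8. \tag{14}
$$

**Inner Loop.** Fix $j$, and write $h=g_{j\nu}(x_t,\cdot)$ and $z_t=y_{j\nu}^*(x_t)$. Since $\eta_y\le1/(2L_1)$, inequality (4) gives

$$
\|y-\eta_y\nabla h(y)-z_t\|^2\le\|y-z_t\|^2-\eta_y\langle\nabla h(y),y-z_t\rangle\le(1-\mu\eta_y/2)\|y-z_t\|^2.
$$

The noise adds at most $4\eta_y^2\sigma^2$ per step in expectation. After $K$ steps, (8) and $\mu\kappa\ge L_1$ yield

$$
\begin{aligned}
\mathbb E\|y_{t+1}^j-z_t\|^2
&\le e^{-\mu\eta_yK/2}\,\mathbb E\|y_t^j-z_t\|^2+\frac{8\eta_y\sigma^2}{\mu}\\
&\le\frac{\delta^2}{L_1^2}\Big(\frac{\mathbb E\|y_t^j-z_t\|^2}{4D^2}+\frac12\Big).
\end{aligned} \tag{15}
$$

Thus a loop that starts within root-mean-square distance $D$ of its target ends within $\delta/L_1$ of it. By Lemma 2.1, the first loop starts within $R+p\kappa\nu\le D$, and the target moves by at most $4\kappa\eta_x$ between loops. Inductively, each later loop starts within

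$$
\delta/L_1+4\kappa\eta_x\le\epsilon/(L_1\kappa^2)\le D.
$$

Hence $\mathbb E\|y_{t+1}^j-z_t\|\le\delta/L_1$ for all $t$ and $j$.

**Outer Loop.** At node $j$, the mini-batch average of $G_x+j\nu F_x$ has expected distance at most $2\sigma/\sqrt S+2L_1\cdot\delta/L_1\le4\delta$ from $\psi_{x_t}(j\nu)$. Together with (14) and Lemma 3.1, this bounds the error $e_t=\Phi_t-\nabla\varphi(x_t)$:

$$
\mathbb E\|e_t\|\le\frac\epsilon8+\frac{4\Lambda\delta}{\nu}=\frac\epsilon4.
$$

We also have $\langle\nabla\varphi(x_t),\Phi_t/\|\Phi_t\|\rangle\ge\|\Phi_t\|-\|e_t\|\ge\|\nabla\varphi(x_t)\|-2\|e_t\|$. Inequality (3) and Lemma 2.1 now give

$$
\varphi(x_{t+1})\le\varphi(x_t)-\eta_x\|\nabla\varphi(x_t)\|+2\eta_x\|e_t\|+4L_1\kappa^3\eta_x^2.
$$

Taking expectations and summing over $t$, we conclude that

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\varphi(x_t)\|\le\frac{\Delta}{\eta_xT}+\frac\epsilon2+4L_1\kappa^3\eta_x\le\epsilon.
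$$

**Total Complexity.** The algorithm makes at most $2(p+1)T(S+K)$ calls. We have $\sigma\ge\delta$ and $L_1D/\delta\ge32\Lambda/(\kappa^2\nu)>e$. With numerical constants, it follows that

$$
S\le K=\mathcal O\Big(\frac{\Lambda^2\kappa^2\sigma^2}{\nu^2\epsilon^2}\log\frac{2L_1D}{\delta}\Big).
$$

If $\epsilon^2\le\Delta L_1\kappa^3$, then $T=\mathcal O(\Delta L_1\kappa^3\epsilon^{-2})$. Substituting $\bar\nu^{-2}=(288p)^2\bar L^{2/p}\kappa^{4+2/p}\epsilon^{-2/p}$ gives (9). ∎

## E Proof of Proposition 4.1

Let $t_0=\lceil2/c^2\rceil$ and fix an even $p$ with $(cp/300)^p\ge t_0/c+2$. All asymptotics below are for $\epsilon\to0$, with $c$ and $p$ fixed. The hypotheses imply

$$
\frac{c\,\epsilon^{1/p}}{27}\le\nu=\mathcal O(\epsilon^{1/p}),\qquad
\frac{c\epsilon}{81}\le\eta_x\le\frac\epsilon c,\qquad
\eta_y\to0,\qquad
\eta_yK\ge c^2\log\frac1\epsilon.
$$

Here $y^*(x)=0$, so $\varphi(x)=x+x^2/2-\sin x$. This function is convex, has its minimum at $0$, and satisfies $\varphi'(x)=x+\mathcal O(x^2)$.

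**The bias.** The point $y_\tau^*(x)$ solves $y=\tau\cos(x+y)$ and is analytic near $(x,\tau)=(0,0)$. Also, $\psi_x(\tau)=\tau(1+x)-y_\tau^*(x)$. Lagrange's inversion formula says that the solution of $y=\tau\phi(y)$, for analytic $\phi$, has $n$th Taylor coefficient $(\phi^n)^{(n-1)}(0)/n!$. We take $\phi=\cos$ and expand its powers in exponentials. As $p$ is even, the coefficient $\gamma$ of $\tau^{p+1}$ in $y_\tau^*(0)$ satisfies

$$
|\gamma|=\frac{1}{2^{p+1}(p+1)!}\sum_{k=0}^{p+1}\binom{p+1}k(p+1-2k)^p\ge\frac{(p+1)^p}{2^p(p+1)!}\ge2^{-p}.
$$

Applying Lemma 3.1 to $s^{p+1}-\prod_{i\in\mathcal I}(s-i)$ gives $|\sum_j\alpha_jj^{p+1}|=((p/2)!)^2\ge(p/2e)^p$. Hence $\beta=\gamma\sum_j\alpha_jj^{p+1}$ satisfies $|\beta|\ge(p/4e)^p$. Expanding (5) in powers of $\nu$, we obtain

$$
\Psi_\nu(x)=x-\beta\nu^p+o(\epsilon)\qquad\text{uniformly for }x=\mathcal O(\epsilon). \tag{16}
$$

Start from $x_0=\beta\nu^p$ and $y_0=1$. Then $x_0=\mathcal O(\epsilon)$, so this choice is consistent with $\Delta=R=1$. Moreover, $|x_0|\ge(cp/300)^p\epsilon$.

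**The iterates.** Each inner loop multiplies the distance to its target by at most $e^{-\eta_yK/2}\le\theta:=\epsilon^{c^2/2}$. By Lemma 2.1, the target moves by at most $12\eta_x$ between loops. Therefore

$$
|y_{t+1}^j-y_{j\nu}^*(x_t)|\le2\theta^{t+1}+\frac{12\eta_x\theta}{1-\theta}=o(\epsilon)\qquad\text{uniformly for }t\ge t_0.
$$

Since $\nabla_xg=0$, we have $\Phi_t=\sum_jj\alpha_j\nabla_xf(x_t,y_{t+1}^j)$. Thus $\Phi_t=\Psi_\nu(x_t)+o(\epsilon)$ for these $t$.

We claim that $|x_t-x_0|\le t_0\eta_x$ for all $t$. This is clear for $t\le t_0$. If it holds at some $t\ge t_0$, then (16) gives $\Phi_t=x_t-x_0+o(\epsilon)$. When $|x_t-x_0|\ge\eta_x$, the next step moves toward $x_0$ without passing it. Otherwise $|x_{t+1}-x_0|\le2\eta_x\le t_0\eta_x$. This proves the claim, and so for every $t$,

$$
|\varphi'(x_t)|\ge|x_0|-t_0\epsilon/c-o(\epsilon)\ge2\epsilon-o(\epsilon)>\epsilon.\qquad∎
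$$
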